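\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]

\title{Bregman Gradient Methods Without Bounded Iterates:\\ A Sharp Bound for Polynomial Kernels and a Counterexample Beyond Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential local optimization (SLO) framework of Zhang and Hong finds an $\epsilon$-stationary point of any lower bounded function with a locally Lipschitz gradient. They left open whether the Bregman proximal gradient (BPG) method has a comparable guarantee. We show that in general it has none. We give an explicit quartic on $\RR^3$ whose stationary points are all global minimizers, and an explicit strongly convex kernel on $\RR^3$ to which it is smooth adaptable. From an open set of initial points, BPG with any constant stepsize up to $1/L$ decreases the objective to a suboptimal value while the gradient norm tends to \emph{infinity}. SLO solves the same instance at a linear rate. The kernel has a polynomially growing Hessian and can be chosen either semialgebraic or real analytic. It cannot be a polynomial. For every strongly convex polynomial kernel, however ill conditioned, and all small $\epsilon$, we prove that the worst-case complexity of BPG with stepsize $1/L$ equals the SLO bound up to a factor depending only on the degree of the kernel.
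\end{abstract}

\section{Introduction}
We study the problem $\min\{f(x):x\in\RR^n\}$ for a lower bounded, possibly nonconvex $f$ whose curvature may be unbounded. The goal is an \emph{$\epsilon$-stationary point}, that is, a point with $\|\nabla f(x)\|^2\le\epsilon$. A standard approach selects a convex \emph{kernel} $h$ such that $Lh\pm f$ are both convex. Then $f$ is called $L$-smooth adaptable ($L$-smad) to $h$. With $D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, the Bregman proximal gradient (BPG) method is
\begin{equation}\label{eq:bpg}
x_{k+1}=\argmin_x\Big\{\langle\nabla f(x_k),x\rangle+\frac{D_h(x,x_k)}{\lambda_k}\Big\},
\quad\text{i.e.,}\quad \nabla h(x_{k+1})=\nabla h(x_k)-\lambda_k\nabla f(x_k).
\end{equation}
The following examples recur throughout the paper.

\begin{example}[Radial Kernels]\label{ex:radial}
Let $h(x)=\alpha\|x\|^d+\beta\|x\|^2$ with $\alpha,\beta>0$ and $d\ge2$ even. Every polynomial of degree at most $d$ is smooth adaptable to $h$, see \cite{LFN,LZTW}.
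\end{example}

\begin{example}[Anisotropic Kernels]\label{ex:aniso}
For $f(x)=\sum_i(\langle a_i,x\rangle^2-b_i)^2$, the kernel $h(x)=\|x\|^2+\sum_i\langle a_i,x\rangle^4$ follows the data more closely. The condition number of $\nabla^2h(x)$ can be unbounded.
\end{example}

\begin{example}[The Twisted Cubic]\label{ex:cubic}
The least squares objective
\begin{equation}\label{eq:f}
f(x)=\tfrac12\big(x_2-x_1^2\big)^2+\tfrac12\big(x_3-x_1x_2\big)^2,\qquad x\in\RR^3,
\end{equation}
vanishes on the curve $\{(s,s^2,s^3):s\in\RR\}$ and has no other stationary point.
\end{example}

\noindent\textbf{Existing Works.} Smooth adaptability, or relative smoothness, was developed in \cite{BBT,LFN} for convex problems and in \cite{BSTV} for nonconvex ones. In the nonconvex case it gives $\sum_kD_h(x_{k+1},x_k)<\infty$, and convergence to a stationary point is proved in \cite{BSTV} for bounded sequences. Zhang and Hong \cite{ZH} observed that, without boundedness, this summability says nothing obvious about $\nabla f(x_k)$. Their sequential local optimization (SLO) framework uses Euclidean steps instead. If $f(x_0)-\inf f\le\Delta$, it finds an $\epsilon$-stationary point with
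\begin{equation}\label{eq:slo}
\cO\Big(\frac{\Delta}{\epsilon}\cdot\cL_1\big(B(x_0,R)\big)\Big)\ \text{ gradient evaluations},\qquad R=\cO\Big(\frac{\Delta}{\sqrt\epsilon}\Big),
\end{equation}
where $\cL_1(C)$ is the Lipschitz constant of $\nabla f$ on $C$. To compare the two methods, they had to assume a similar radius bound for BPG \cite[Section 5]{ZH}.

The closest later work is that of Zhang \cite{Z}. Under a \emph{kernel conditioning} assumption, which controls local condition numbers of $\nabla^2h$, it obtains a bound of type \eqref{eq:slo} for a variance reduced BPG method with stepsize control. It also gives an instance showing that the resulting exponent is tight for radial polynomial kernels. Two questions remain.\vspace{0.2cm}

\noindent\textbf{(1).} Does \eqref{eq:slo} hold for the unmodified method \eqref{eq:bpg} with ill conditioned kernels such as Example \ref{ex:aniso}? Can the shape of such a kernel improve the bound?\vspace{0.2cm}

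\noindent\textbf{(2).} For a smooth, strongly convex kernel on $\RR^n$, does BPG always reach an $\epsilon$-stationary point, however slowly?\vspace{0.2cm}

The negative results we know of do not answer the second question. In the example of \cite{Z}, the gradient decays slowly but does decay. The spurious stationary points of \cite{CLS} lie on the boundary of the kernel's domain. The nonconvergent Bregman sequence of \cite{BP} stays in a bounded domain, and the lower bound of \cite{DTAB} concerns function values in convex problems. These last two papers share with ours the idea of designing the kernel adversarially. The divergent gradient descent of \cite{PB} uses preset stepsizes and does not decrease the objective monotonically.\vspace{0.2cm}

\noindent\textbf{Contributions.} We answer both questions, and thereby locate a limit to extending \eqref{eq:slo} from Euclidean to Bregman steps.
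\begin{itemize}
\item For every strongly convex \emph{polynomial} kernel, BPG with stepsize $1/L$ satisfies \eqref{eq:slo}, with $\cL_1$ replaced by its upper bound $L\max_{B(x_0,R)}\|\nabla^2h\|$. The constant depends only on the degree. No conditioning assumption is needed, and the proof covers composite problems with stepsize $1/(2L)$ (Theorem \ref{thm:upper}).
\item For \emph{each} such kernel and all small $\epsilon$, BPG attains this bound on some objective (Theorem \ref{thm:lower}).
\item Our main result is that no guarantee survives for semialgebraic or real analytic kernels (Theorem \ref{thm:main}). On Example \ref{ex:cubic}, with an explicit strongly convex kernel and from an open set of initial points, BPG never meets a gradient of norm at most one. With a constant stepsize, $\|\nabla f(x_k)\|\to\infty$. Degree four is the smallest possible for a polynomial objective.
\item The Hessian of this kernel lies between those of two radial kernels, and BPG converges linearly with either of them (Section \ref{sec:compare}). Hence growth bounds on the curvature, which suffice for SLO, cannot give a complexity bound for BPG.
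\end{itemize}

\section{The BPG method with a polynomial kernel}\label{sec:poly}
This section fixes the assumptions, isolates the descent property that we use, and proves matching upper and lower bounds.

\subsection{The basic assumptions}
\begin{assumption}\label{as:basic}
{\bf (1).} The kernel $h:\RR^n\to\RR$ is $C^2$ and $\mu$-strongly convex for some $\mu>0$. {\bf (2).} The objective $f$ is $C^1$ and $L$-smad to $h$. {\bf (3).} $f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.
\end{assumption}
Under (1), $\nabla h$ is a bijection with Lipschitz inverse, so \eqref{eq:bpg} is well defined. We write
$$\cL_h(r):=\max_{\|x-x_0\|\le r}\|\nabla^2h(x)\|,\qquad S_h(x,y):=D_h(x,y)+D_h(y,x).$$
Smooth adaptability gives $\cL_1(B(x_0,r))\le L\cL_h(r)$. For a sequence $\{x_k\}$, let
$$\delta_k:=x_{k+1}-x_k,\qquad H_k:=\int_0^1\nabla^2h(x_k+\tau\delta_k)\,d\tau,\qquad S_k:=S_h(x_k,x_{k+1})=\delta_k^\top H_k\delta_k.$$
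As in \cite{ZH}, we base the analysis on a generic descent condition.

\begin{condition}\label{cond}{\bf (Bregman Descent)}
There are values $F_k\ge F_0-\Delta$, residuals $G_k\ge0$ and stepsizes $\lambda_k>0$ such that, for all $k$,
$$F_k-F_{k+1}\ge\frac{\min\{D_h(x_k,x_{k+1}),D_h(x_{k+1},x_k)\}}{2\lambda_k}\qquad\text{and}\qquad\lambda_k^2G_k^2\le4\|H_k\|S_k.$$
\end{condition}

\begin{lemma}\label{lem:cond}
{\rm (a)} Under Assumption \ref{as:basic}, BPG with $\lambda_k\le1/L$ satisfies Condition \ref{cond} with $F_k=f(x_k)$ and $G_k=\|\nabla f(x_k)\|$.

{\rm (b)} Let parts (1) and (2) of Assumption \ref{as:basic} hold with $f\in C^2$. Let $\varphi$ be proper and lower semicontinuous, and suppose $\Psi=f+\varphi$ satisfies $\Psi(x_0)-\inf\Psi\le\Delta$. If $\varphi(x)$ is added to the subproblem in \eqref{eq:bpg} and $\lambda_k\le1/(2L)$, then Condition \ref{cond} holds with $F_k=\Psi(x_k)$ and $G_k=\mathrm{dist}(0,\partial\Psi(x_{k+1}))$, where $\partial$ is the limiting subdifferential.
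\end{lemma}
\begin{proof}
Convexity of $Lh-f$ gives $f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),\delta_k\rangle+LD_h(x_{k+1},x_k)$.

In (a), $H_k\delta_k=-\lambda_k\nabla f(x_k)$. Hence $\langle\nabla f(x_k),\delta_k\rangle=-S_k/\lambda_k$, so $F_k-F_{k+1}\ge D_h(x_k,x_{k+1})/\lambda_k$. Also $\lambda_k^2G_k^2=\|H_k\delta_k\|^2\le\|H_k\|S_k$.

In (b), comparing $x_{k+1}$ with $x_k$ in the subproblem gives $F_k-F_{k+1}\ge(\lambda_k^{-1}-L)D_h(x_{k+1},x_k)$. Fermat's rule gives $-\lambda_k^{-1}\tilde H_k\delta_k\in\partial\Psi(x_{k+1})$, where $\tilde H_k$ is the average Hessian of $h-\lambda_kf$ on $[x_k,x_{k+1}]$. Since $0\preceq\tilde H_k\preceq2H_k$, we have $\|\tilde H_k\delta_k\|^2\le4\|H_k\|S_k$.
\end{proof}

\subsection{Preliminary results about convex polynomials}
For the rest of Section \ref{sec:poly}, $h$ is a strongly convex polynomial of degree at most $d$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$. Translating and subtracting an affine function from $h$, we may assume in the proofs that
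$$x_0=0,\qquad h(0)=0,\qquad\nabla h(0)=0,\qquad\text{so that}\quad h(x)=D_h(x,x_0)\ge0.$$
Comparisons like part (a) below are familiar from the study of sections of convex functions, see e.g.\ \cite{FM}. Part (c) takes the place of kernel conditioning. It bounds the Hessian on a whole sublevel set, however elongated, by its size on a ball.

\begin{lemma}\label{lem:poly}
With this normalization, the following hold for all $x,y\in\RR^n$, $r,R>0$ and $\kappa\ge1$.
\begin{itemize}
\item[\rm(a)] For $|t|\le2$, we have $(y-x)^\top\nabla^2h(x+t(y-x))(y-x)\lesssim\min\{D_h(x,y),D_h(y,x)\}$. In particular, $S_h(x,y)\asymp D_h(x,y)\asymp D_h(y,x)$.
\item[\rm(b)] The function $T(x):=D_h(0,x)$ satisfies $T\asymp h$ and $|\sqrt{T(x)}-\sqrt{T(y)}|\lesssim\sqrt{S_h(x,y)}$.
\item[\rm(c)] We have $\max_{\|v\|\le r}h(v)\asymp r^2\cL_h(r)$, $\ \cL_h(\kappa r)\lesssim\kappa^{d-2}\cL_h(r)$, and
\begin{equation}\label{eq:hess}
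\|\nabla^2h(x)\|\lesssim\cL_h(R)\Big(1+\frac{h(x)}{R^2\cL_h(R)}\Big)^{1-2/d}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) The left side is a nonnegative polynomial $\pi(t)$ of degree at most $d-2$, and
$$D_h(x,y)=\int_0^1t\,\pi(t)\,dt,\qquad D_h(y,x)=\int_0^1(1-t)\,\pi(t)\,dt.$$
The norms $\max_{[-2,2]}|\pi|$, $\int_0^1t|\pi|$ and $\int_0^1(1-t)|\pi|$ are equivalent on polynomials of this degree.

(b) The first claim is contained in (a). Since $\nabla T(x)=\nabla^2h(x)x$, Cauchy--Schwarz and (a) give
$$\langle\nabla T(x),v\rangle^2\le\big(x^\top\nabla^2h(x)x\big)\big(v^\top\nabla^2h(x)v\big)\lesssim T(x)\cdot v^\top\nabla^2h(x)v.$$
Thus for any $a>0$, the variation of $\sqrt{T+a}$ along $[x,y]$ is $\lesssim\int_0^1\sqrt{\pi}\le\sqrt{S_h(x,y)}$. Let $a\downarrow0$.

(c) Put $M(r)=\max_{\|v\|\le r}h(v)$, so that $M(r)\le r^2\cL_h(r)/2$. Taylor's formula and (a) give $h(2x)\lesssim h(x)$. Hence $h(x+v)\lesssim h(x)+h(v)$ by convexity. For $\|v\|=r$, part (a) now yields
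\begin{equation}\label{eq:hess0}
v^\top\nabla^2h(x)v\lesssim D_h(x+v,x)+D_h(x-v,x)\le h(x+v)+h(x-v)\lesssim h(x)+M(r).
\end{equation}
Taking $\|x\|\le r$ shows $r^2\cL_h(r)\lesssim M(r)$. Next, for $\|x\|\le r$ and $\|v\|=1$, the polynomial $t\mapsto v^\top\nabla^2h(tx)v$ is bounded by $\cL_h(r)$ on $[0,1]$. Its coefficients are therefore $\lesssim\cL_h(r)$ in absolute value, which proves the second claim. Finally, let $W=1+h(x)/(R^2\cL_h(R))$ and $r=RW^{1/d}$. Then \eqref{eq:hess0} gives $\|\nabla^2h(x)\|\lesssim h(x)/r^2+\cL_h(r)\lesssim\cL_h(R)W^{1-2/d}$.
\end{proof}

\subsection{Convergence analysis for polynomial kernels}
The analysis in \cite{ZH} charges the Euclidean distance travelled against the decrease of $f$. We use the same idea, with a power of $T$ in place of the distance.

\begin{theorem}\label{thm:upper}
Let $h$ be a strongly convex polynomial of degree at most $d$, let Condition \ref{cond} hold, and put $R=\Delta/\sqrt\epsilon$. If $G_k^2>\epsilon$ for all $k<K$, then
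\begin{equation}\label{eq:upper}
\max_{k\le K}D_h(x_k,x_0)\lesssim R^2\cL_h(R)\qquad\text{and}\qquad\sum_{k<K}\lambda_k\lesssim\frac{\Delta}{\epsilon}\cdot\cL_h(R).
\end{equation}
In particular, under Assumption \ref{as:basic}, BPG with $\lambda_k=1/L$ reaches an $\epsilon$-stationary point after $\lesssim\Delta\epsilon^{-1}L\cL_h(R)$ iterations.
\end{theorem}
\begin{proof}
Write $\cL=\cL_h(R)$, $V_k=1+T(x_k)/(R^2\cL)$ and $\bar V_k=\max\{V_k,V_{k+1}\}$. On $[x_k,x_{k+1}]$, the convex function $h$ is largest at an endpoint. So Lemma \ref{lem:poly}(b,c) gives
$$\|H_k\|\lesssim\cL\,\bar V_k^{1-2/d},\qquad\sqrt{S_k}\gtrsim R\sqrt{\cL}\,\big|\sqrt{V_{k+1}}-\sqrt{V_k}\big|.$$
By Condition \ref{cond} and Lemma \ref{lem:poly}(a),
$$F_k-F_{k+1}\gtrsim\frac{S_k}{\lambda_k}\ge\frac{G_k\sqrt{S_k}}{2\sqrt{\|H_k\|}}\gtrsim RG_k\,\bar V_k^{1/d-1/2}\big|\sqrt{V_{k+1}}-\sqrt{V_k}\big|\ge RG_k\big|V_{k+1}^{1/d}-V_k^{1/d}\big|.$$
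The last step uses $b^\gamma-a^\gamma\le b^{\gamma-1}(b-a)$ for $0<a\le b$ and $\gamma=2/d\le1$. For $k<K$ we have $RG_k>\Delta$. Summing and using $V_0=1$ shows that $V_k\lesssim1$ for all $k\le K$, which is the first claim.

It follows that $\|H_k\|\lesssim\cL$ for $k<K$. Therefore $F_k-F_{k+1}\gtrsim S_k/\lambda_k\gtrsim\lambda_k\epsilon/\cL$, and summing again proves the second claim.
\end{proof}

For radial kernels, this proves the radius bound that was assumed in \cite[Section 5]{ZH}.

\begin{corollary}\label{cor:radial}
If $h$ is as in Example \ref{ex:radial}, then in Theorem \ref{thm:upper} we have $\max_{k\le K}\|x_k-x_0\|\lesssim\Delta/\sqrt\epsilon$.
\end{corollary}
\begin{proof}
In the original coordinates,
\begin{equation}\label{eq:radial}
a(x)I\preceq\nabla^2h(x)\preceq(d-1)a(x)I,\qquad a(x):=\alpha d\|x\|^{d-2}+2\beta.
\end{equation}
Let $r=\|x_k-x_0\|$. Since $\|x_0\|+r\le3\max\{\|x_0\|,\|x_k\|\}$, Lemma \ref{lem:poly}(a) with $t=0,1$ gives $D_h(x_k,x_0)\gtrsim r^2\cL_h(r)$. As $\cL_h$ is nondecreasing, \eqref{eq:upper} implies $r\lesssim R$.
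\end{proof}

\subsection{A matching lower bound for every polynomial kernel}
\begin{theorem}\label{thm:lower}
Let $h$ be a $\mu$-strongly convex polynomial of degree at most $d$. Fix $x_0\in\RR^n$, $L,\Delta>0$ and $0<\epsilon\le L\mu\Delta/4$, and put $R=\Delta/\sqrt\epsilon$. There is a convex $f$ satisfying Assumption \ref{as:basic} such that, for BPG with any positive stepsizes,
$$\|\nabla f(x_K)\|^2\le\epsilon\qquad\Longrightarrow\qquad\sum_{k<K}\lambda_k\gtrsim\frac{\Delta}{\epsilon}\cdot\cL_h(R).$$
\end{theorem}
\begin{proof}
Let $\bar x=(R/4)e$, with $\|e\|=1$, maximize the normalized $h$ over $B(0,R/4)$. Then $\nabla h(\bar x)=\bar te$ for some $\bar t$. By convexity and Lemma \ref{lem:poly}(c), $\bar tR/4\ge h(\bar x)\gtrsim R^2\cL_h(R)$.

Set $f(x)=\chi(\langle e,x\rangle)$, where $\chi'=-2\sqrt\epsilon$ on $(-\infty,R/4]$, after which $\chi'$ increases with slope $L\mu$ until it reaches zero and then stays zero. The gradient of $f$ is $L\mu$-Lipschitz, so $f$ is $L$-smad to $h$. Moreover $f(0)-\inf f=\Delta/2+2\epsilon/(L\mu)\le\Delta$.

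Let $t_k=2\sqrt\epsilon\sum_{j<k}\lambda_j$. Suppose that $\nabla h(x_k)=t_ke$ and $t_k<\bar t$. Monotonicity of $\nabla h$ gives $(\bar t-t_k)\langle e,\bar x-x_k\rangle\ge0$, so $\langle e,x_k\rangle\le R/4$. Hence $\nabla f(x_k)=-2\sqrt\epsilon\,e$ and $\nabla h(x_{k+1})=t_{k+1}e$. By induction, $x_K$ can be $\epsilon$-stationary only if $t_K\ge\bar t\gtrsim R\cL_h(R)$.
\end{proof}

Thus the worst-case complexity of BPG depends on a polynomial kernel only through the quantity $\cL_h(\Delta/\sqrt\epsilon)$ that also governs SLO, up to constants. For a kernel of degree exactly $d$, it is of order $\epsilon^{-d/2}$ as $\epsilon\to0$.

\section{A kernel for which BPG never approaches stationarity}\label{sec:counter}
From now on $f$ is the quartic \eqref{eq:f}. Subscripts denote coordinates, and the iterates are written $x^k$. Put $p=x_2-x_1^2$ and $q=x_3-x_1x_2$, so that
\begin{equation}\label{eq:grad}
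f=\tfrac12(p^2+q^2),\qquad\nabla f=\big(-2x_1p-x_2q,\ \ p-x_1q,\ \ q\big).
\end{equation}

\subsection{The construction}
For $w\ge1$, define the affine function
\begin{equation}\label{eq:ell}
\ell_w(x):=\langle n_w,x\rangle-w^3+3w+12,\qquad n_w:=\Big(3w^2-1-\frac6w,\ -3w,\ 1\Big).
\end{equation}
Let $\theta\in C^2(\RR)$ satisfy $\theta(-\infty)=0$, $\theta''(0)>0$ and $0\le\theta''(t)\le Ce^{-|t|}$ for some $C$. Two admissible choices are $\theta(t)=\log(1+e^t)$ and the piecewise polynomial with $\theta''(t)=\max\{0,1-t^2\}^j$, for an integer $j\ge1$. Our kernel is
\begin{equation}\label{eq:kernel}
h(x):=\underbrace{\frac12\|x\|^2+\frac14\|x\|^4}_{h_0(x)}\ +\ \underbrace{\int_1^\infty\theta\big(w^{25}\ell_w(x)\big)\,dw}_{h_1(x)}.
\end{equation}
Here $h_0$ is the usual kernel for quartic objectives. The exponent $25$ has not been optimized. The next lemma is proved in Appendix \ref{app}.

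\begin{lemma}\label{lem:reg}
{\rm (a)} The kernel $h$ is finite, $C^2$ and $1$-strongly convex on $\RR^3$, and $f$ is $8$-smad to it. For some $C'$, we have $\nabla^2h_0(x)\preceq\nabla^2h(x)\preceq C'(1+\|x\|)^{55}I$.

{\rm (b)} For the first choice of $\theta$, $h$ is real analytic. For the second, it is semialgebraic and $C^{j+1}$.

{\rm (c)} For all $x$, we have $\|\nabla f(x)\|^2\ge\min\{1,\frac23f(x)\}$.
\end{lemma}

So Assumption \ref{as:basic} holds, and $f$ satisfies the Polyak--\L ojasiewicz inequality on every sublevel set.

\begin{theorem}\label{thm:main}
Let $f$ and $h$ be given by \eqref{eq:f} and \eqref{eq:kernel}. For every $\bar\lambda>0$ there is a nonempty open set $\cU\subset\{f<1\}$ with the following property. For all $x^0\in\cU$ and all stepsizes $\lambda_k\in(0,\bar\lambda]$, the BPG iterates satisfy:
\begin{itemize}
\item[\bf(i).] $f(x^k)>f(x^{k+1})>\frac12$ and $\|\nabla f(x^k)\|>1$ for all $k$, although $\min f=0$.
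\item[\bf(ii).] No point within distance $\frac14$ of an iterate has gradient norm at most $\frac1{10}$.
\item[\bf(iii).] If $\sum_k\lambda_k=\infty$, then $f(x^k)\to\frac12$, $\|x^k\|\to\infty$ and $\|\nabla f(x^k)\|\to\infty$.
\end{itemize}
\end{theorem}

The idea is as follows. The planes $P_u:=\{\ell_u=0\}$ are slightly tilted osculating planes of a twisted cubic along which $p=1$. Such a curve crosses each osculating plane exactly once, and accordingly each point that we consider lies on exactly one plane $P_u$. At such a point, $\nabla^2h_1$ is nearly a huge multiple of $n_un_u^\top$. So BPG moves far more easily within $P_u$ than across it, and it settles near a local minimizer of $f$ on $P_u$. The tilt creates such a minimizer, with value about $\frac12+\frac3u$. Further descent then requires $u$ to increase, and the iterates follow these minimizers to infinity.

In the proof, the constants in $\cO(\cdot),\lesssim,\gtrsim,\asymp$ depend only on $\theta$ and $\bar\lambda$. All statements about $u$ hold once $u$ exceeds a threshold that depends only on $\theta$ and $\bar\lambda$.

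\subsection{Preliminary results about the planes $P_u$}
The map $x\mapsto(x_1,p,q)$ is a global change of coordinates. Put
$$z=x_1-u,\qquad m=2u-z,\qquad b=6+z^3-6z/u.$$
Substituting $x_2=x_1^2+p$ and $x_3=x_1^3+x_1p+q$ into \eqref{eq:ell} gives
\begin{equation}\label{eq:ell2}
\ell_u(x)=q-m(p-1)+b,\qquad-\partial_w\ell_w(x)=3(x_1-w)^2+3(p-1)-\frac{6x_1}{w^2}.
\end{equation}
Hence $P_u$ has global coordinates $(\zeta,\xi)\in\RR^2$, defined by
\begin{equation}\label{eq:chart}
z=\frac{\zeta}{\sqrt u},\qquad(p,q)=\frac{m+b}{1+m^2}\,(m,-1)+\frac{\xi}{\sqrt{1+m^2}}\,(1,m).
\end{equation}
In these coordinates $f=\frac{(1+b/m)^2}{2(1+m^{-2})}+\frac{\xi^2}2$. With $t=u^{-1/2}$, we have $1/m=t^2/(2-t^3\zeta)$ and $b=6+t^3(\zeta^3-6\zeta)$. For bounded $\zeta$, it follows that
$$b/m=3t^2+\tfrac12t^5(\zeta^3-3\zeta)+\cO(t^8),\qquad m^{-2}=\tfrac14t^4+\cO(t^7).$$
Therefore, on $P_u$,
\begin{equation}\label{eq:expand}
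f=\frac12+3t^2+\frac{35}8t^4+t^5\,\Gamma(t,\zeta)+\frac{\xi^2}2,\qquad\Gamma(0,\zeta)=\frac{\zeta^3-3\zeta}2,
\end{equation}
where $\Gamma$ is a rational function that is analytic near $\{0\}\times[\frac12,2]$.

Since $\partial_\zeta^2\Gamma(0,\zeta)=3\zeta$, the function $\Gamma(t,\cdot)$ is $1$-strongly convex on $[\frac12,2]$ for small $t$. By the implicit function theorem, its minimizer there is an analytic function $\zeta^*(t)=1+\cO(t)$. Let $\phi(u)$ be the value of \eqref{eq:expand} at $(\zeta^*,0)$. It is the minimum of $f$ on the strip $\{\frac12\le\zeta\le2\}$ of $P_u$, and
\begin{equation}\label{eq:phi}
\phi(u)=\tfrac12+3u^{-1}+\cO(u^{-2}),\qquad\phi'(u)=-3u^{-2}+\cO(u^{-3}).
\end{equation}
We will confine the iterates to the sets
$$\cF_u:=\Big\{x\in P_u:\ \tfrac12<\zeta<2,\ \ f(x)<\phi(u)+u^{-3}\Big\}.$$

\begin{lemma}\label{lem:slice}
Let $x\in\cF_u$. Then $\zeta=1+\cO(u^{-1/4})$, and
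\begin{equation}\label{eq:est}
x_1=u+\cO(u^{-1/2}),\quad p=1+\frac3u+\cO(u^{-2}),\quad q=-\frac1{2u}+\cO(u^{-3/2}).
\end{equation}
Moreover $\|x\|\asymp u^3$ and $\|\nabla f(x)\|\asymp u$, and there is a unit vector $v\perp n_u$ with
\begin{equation}\label{eq:tang}
\langle\nabla f(x),v\rangle^2\ge u^{-6}\big(f(x)-\phi(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:expand} and strong convexity,
\begin{equation}\label{eq:sandwich}
t^5(\zeta-\zeta^*)^2+\xi^2\ \le\ 2\big(f(x)-\phi(u)\big)\ \le\ t^5(\partial_\zeta\Gamma)^2+\xi^2.
\end{equation}
The left inequality gives $\zeta-\zeta^*=\cO(u^{-1/4})$ and $\xi=\cO(u^{-3/2})$. The estimates of $x_1$ and $q$ then follow from \eqref{eq:chart}, and that of $p$ from $p=1+(q+b)/m$. Hence $x_2=u^2+\cO(u^{1/2})$ and $x_3\asymp u^3$. By \eqref{eq:grad}, $\nabla f(x)=(-\frac32u,0,0)+\cO(u^{1/2})$.

Let $\gamma$ be the norm of the projection of $\nabla f(x)$ onto $n_u^\perp$. By \eqref{eq:chart}, the derivatives of $(x_1,p,q)$ with respect to $\zeta$ and $\xi$ are $\cO(u^{-1/2})$ and $\cO(1)$. The Jacobian of $(x_1,p,q)\mapsto x$ is $\cO(u^2)$. Since $\partial_\zeta x$ and $\partial_\xi x$ are orthogonal to $n_u$, the chain rule gives
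$$t^5|\partial_\zeta\Gamma|\lesssim u^{3/2}\gamma,\qquad|\xi|\lesssim u^2\gamma.$$
The right inequality of \eqref{eq:sandwich} now yields $f(x)-\phi(u)\lesssim u^{11/2}\gamma^2$, which implies \eqref{eq:tang}.
\end{proof}

The Hessian of $h_1$ is
\begin{equation}\label{eq:h1}
\nabla^2h_1(y)=\int_1^\infty n_wn_w^\top\rho_y(w)\,dw,\qquad\rho_y(w):=w^{50}\,\theta''\big(w^{25}\ell_w(y)\big)\ge0.
\end{equation}
We next show that it is close to having rank one near $\cF_u$.

\begin{lemma}\label{lem:root}
Let $x\in\cF_u$ and $\|y-x\|\le u^{-4}$. Then $-\partial_w\ell_w(y)\ge1/u$ for all $w\ge1$. The function $w\mapsto\ell_w(y)$ has a unique zero $\sigma(y)$ in $[1,\infty)$, and
\begin{equation}\label{eq:root}
|\sigma(y)-u|\le u\,|\langle n_u,y-x\rangle|=\cO(u^{-1}).
\end{equation}
Furthermore,
\begin{equation}\label{eq:mass}
\int_1^\infty\rho_y(w)\,dw\asymp u^{26},\qquad\int_1^\infty\|n_w-n_{\sigma(y)}\|^2\rho_y(w)\,dw\lesssim u^{-20}.
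\end{equation}
\end{lemma}
\begin{proof}
The estimates \eqref{eq:est} remain valid at $y$. We apply \eqref{eq:ell2} in three cases.

\textbf{Case 1:} $|w-u|\le1$. Then $-\partial_w\ell_w(y)\ge9/u-6/u-\cO(u^{-2})\ge1/u$.

\textbf{Case 2:} $|w-u|\ge1$ and $w\ge u/2$. Then $-\partial_w\ell_w(y)\ge2-\cO(u^{-1})\ge1$.

\textbf{Case 3:} $1\le w\le u/2$. Then $-\partial_w\ell_w(y)\ge u^2/2-7u\ge1$.

\noindent Since $\ell_u(y)=\langle n_u,y-x\rangle=\cO(u^{-2})$, the zero exists, is unique, and satisfies \eqref{eq:root}.

For $|w-u|\ge2$, Cases 2 and 3 give $|\ell_w(y)|\ge|w-u|-1\ge|w-u|/2$. Hence $w^{25}|\ell_w(y)|\ge(w+u)/6$. By the decay of $\theta''$, this range contributes $\cO(e^{-u/7})$ to both integrals in \eqref{eq:mass}.

For $|w-u|\le2$, we have $w^{25}|\ell_w(y)|\ge\frac12u^{24}|w-\sigma(y)|$ and $\|n_w-n_{\sigma(y)}\|\lesssim u|w-\sigma(y)|$. So this range contributes $\cO(u^{50-24})$ to the first integral and $\cO(u^{50+2-72})$ to the second.

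Finally, \eqref{eq:ell2} gives $|\partial_w\ell_w(y)|\lesssim1/u$ for $|w-u|\le u^{-1/2}$. Thus $\theta''(w^{25}\ell_w(y))\ge\theta''(0)/2$ on an interval of length $\gtrsim u^{-24}$ around $\sigma(y)$. This proves the lower bound on the first integral.
\end{proof}

\subsection{Analysis of a single BPG step}
\begin{lemma}\label{lem:step}
Let $x\in\cF_u$, let $0<\lambda\le\bar\lambda$, and define $x^+$ by $\nabla h(x^+)=\nabla h(x)-\lambda\nabla f(x)$. Then $\|x^+-x\|\le u^{-4}$. With $u^+:=\sigma(x^+)$, we have
\begin{equation}\label{eq:step}
|u^+-u|\lesssim\lambda u^{-14},\qquad f(x)-f(x^+)\ge\frac{S_h(x,x^+)}{2\lambda}\gtrsim\lambda u^{-12}\big(f(x)-\phi(u)\big),
\end{equation}
and $x^+\in\cF_{u^+}$.
\end{lemma}
\begin{proof}
Write $g=\nabla f(x)$ and $\delta=x^+-x$. Let $A$ and $B$ be the averages of $\nabla^2h_0$ and $\nabla^2h_1$ over $[x,x^+]$. Then
$$(A+B)\delta=-\lambda g,\qquad S:=S_h(x,x^+)=\delta^\top(A+B)\delta=-\lambda\langle g,\delta\rangle.$$

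\noindent\textbf{Part I. The step is short and decreases $f$.} We have $\nabla^2h_0(y)\succeq\|y\|^2I$, and $\int_0^1\|x+\tau\delta\|^2d\tau\ge\|x\|^2/4$ for any $\delta$. So the least eigenvalue of $A$ is $\gtrsim u^6$. Since $\|g\|\asymp u$,
\begin{equation}\label{eq:short}
\|\delta\|\lesssim\lambda u^{-5},\qquad u^6\|\delta\|^2\lesssim S\lesssim\lambda^2u^{-4},\qquad\|A\|\lesssim u^6.
\end{equation}
In particular $\|\delta\|\le u^{-4}$, so Lemma \ref{lem:root} applies on the whole segment. On this segment, $\|\nabla^2f\|\le\|\nabla p\|^2+\|\nabla q\|^2+2|p|+|q|\lesssim u^4$. Therefore
$$f(x)-f(x^+)\ge S/\lambda-\cO(u^4)\|\delta\|^2\ge S/(2\lambda).$$

\noindent\textbf{Part II. The plane barely changes.} Let $\eta=|u^+-u|$ and $\rho=\int_0^1\rho_{x+\tau\delta}\,d\tau$, so that $B=\int n_wn_w^\top\rho(w)\,dw$. Each $\ell_w$ is affine, so $\sigma(x+\tau\delta)$ lies between $u$ and $u^+$. Thus $\|n_{\sigma(x+\tau\delta)}-n_u\|\lesssim u\eta$, and \eqref{eq:mass} gives
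$$\int\rho(w)\,dw\asymp u^{26},\qquad J:=\Big(\int\|n_w-n_u\|^2\rho(w)\,dw\Big)^{1/2}\lesssim u^{-10}+u^{14}\eta.$$
By \eqref{eq:root}, the triangle inequality in $L^2(\rho)$, and \eqref{eq:short},
$$u^{12}\eta\ \lesssim\ \Big(\int\langle n_u,\delta\rangle^2\rho(w)\,dw\Big)^{1/2}\ \le\ \sqrt{\delta^\top B\delta}+J\|\delta\|\ \lesssim\ \lambda u^{-2}+\lambda u^9\eta.$$
For large $u$, the last term is absorbed by the left side. Hence $\eta\lesssim\lambda u^{-14}$ and $J\lesssim1$.\vspace{0.1cm}

\noindent\textbf{Part III. The step makes progress within the plane.} Let $v\perp n_u$ be the unit vector in \eqref{eq:tang}. Then $v^\top Bv\le J^2\lesssim1$, so $v^\top(A+B)v\lesssim u^6$. By Cauchy--Schwarz,
$$\lambda^2u^{-6}\big(f(x)-\phi(u)\big)\le\lambda^2\langle g,v\rangle^2=\big(v^\top(A+B)\delta\big)^2\lesssim u^6S.$$
This completes the proof of \eqref{eq:step}.\vspace{0.1cm}

\noindent\textbf{Part IV. Invariance.} The point $x^+$ lies on $P_{u^+}$. Its coordinate $\zeta^+=\sqrt{u^+}(x_1^+-u^+)$ equals $1+\cO(u^{-1/4})$, so it lies in $(\frac12,2)$. Put $\Phi(u)=\phi(u)+u^{-3}$. By \eqref{eq:phi} and \eqref{eq:step},
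$$|\Phi(u^+)-\Phi(u)|\lesssim\lambda u^{-16}.$$
If $f(x)-\phi(u)\ge\frac12u^{-3}$, then $f(x)-f(x^+)\gtrsim\lambda u^{-15}$, which exceeds $|\Phi(u^+)-\Phi(u)|$. Since $f(x)<\Phi(u)$, we get $f(x^+)<\Phi(u^+)$. Otherwise $f(x^+)\le f(x)<\Phi(u)-\frac12u^{-3}<\Phi(u^+)$. In both cases $x^+\in\cF_{u^+}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Choose $u_*$ so large that the estimates of this section hold for all $u\ge u_*-1$. In particular, $\phi$ is strictly decreasing there with values in $(\frac12,1)$, $\|\nabla f\|>1$ on $\cF_u$, and $|u^+-u|<1$ in Lemma \ref{lem:step}. Define
$$\cU:=\{f<\phi(u_*)\}\cap\bigcup_{u>u_*}\cF_u.$$
For each $u>u_*$, this set contains the point of $P_u$ with coordinates $(\zeta^*,0)$. It is open. Indeed, a point $y$ near $x\in\cF_u$ lies on $P_{\sigma(y)}$, we have $\sigma(y)\to u$ as $y\to x$ by \eqref{eq:root}, and all the defining inequalities are strict.\vspace{0.1cm}

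\noindent\textbf{Proof of (i).} Let $x\in\cU\cap\cF_u$ with $u>u_*$. Lemma \ref{lem:step} gives $x^+\in\cF_{u^+}$ and
$$\phi(u^+)\le f(x^+)<f(x)<\phi(u_*).$$
Hence $u^+>u_*$ and $x^+\in\cU$. By induction, $x^k\in\cF_{u_k}$ for some $u_k>u_*$, which proves (i).\vspace{0.1cm}

\noindent\textbf{Proof of (ii).} Let $x\in\cF_u$ and $\|\delta\|\le\frac14$, and suppose that $\|\nabla f(x+\delta)\|\le\frac1{10}$. By Lemma \ref{lem:reg}(c), the residuals $p',q'$ at $x+\delta$ satisfy $|p'|,|q'|\le\sqrt3/10<\frac15$. Dividing the identity
$$q'-q=\delta_3-x_2\delta_1-x_1\delta_2-\delta_1\delta_2$$
by $x_1$ gives $x_1\delta_1=-\delta_2+\cO(u^{-1})$. Therefore
$$p'=p+\delta_2-2x_1\delta_1-\delta_1^2=1+3\delta_2+\cO(u^{-1})\ge\tfrac14-\cO(u^{-1}),$$
which is a contradiction for large $u$.\vspace{0.1cm}

\noindent\textbf{Proof of (iii).} Suppose that $\{u_k\}$ is bounded. Then the iterates are bounded, so $\|H_k\|\le M$ for some $M$. By \eqref{eq:step},
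$$f(x^k)-f(x^{k+1})\ge\frac{S_k}{2\lambda_k}\ge\frac{\lambda_k\|\nabla f(x^k)\|^2}{2M}\ge\frac{\lambda_k}{2M},$$
which contradicts $f\ge0$. So $\sup_ku_k=\infty$. Since $f(x^k)<\phi(u_k)+u_k^{-3}$ and $f(x^k)$ decreases, we obtain $f(x^k)\to\frac12$. Now $\phi(u_k)\le f(x^k)$ forces $u_k\to\infty$. Lemma \ref{lem:slice} then gives $\|x^k\|\to\infty$ and $\|\nabla f(x^k)\|\to\infty$.\qed

\begin{remark}
The theorem allows arbitrary stepsizes in $(0,\bar\lambda]$. So the failure persists under backtracking from a bounded trial stepsize, and under any rule that shrinks $\lambda_k$ to limit the distance between successive iterates.
\end{remark}

\begin{remark}
The degree of $f$ is minimal. A lower bounded polynomial of degree at most three is a convex quadratic that attains its minimum. For such an objective, BPG with stepsize $1/L$ satisfies $f(x^k)\to\min f$ by \cite{BBT,LFN}, and hence $\nabla f(x^k)\to0$.
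\end{remark}

\section{Comparison of different algorithms}\label{sec:compare}
We now compare several methods on the objective \eqref{eq:f}. By Lemma \ref{lem:reg}(a), the radial kernel $h_+(x)=C(\|x\|^2+\|x\|^{58})$ with $C$ large satisfies
$$\nabla^2h_0\preceq\nabla^2h\preceq\nabla^2h_+\qquad\text{on }\RR^3.$$

\begin{lemma}\label{lem:linear}
From every initial point, each of the following methods has bounded iterates and drives $f(x^k)$ to zero at a linear rate:
\begin{itemize}
\item[\rm(a)] SLO with the normalized Armijo subroutine of \cite{ZH} and search direction $-\nabla f$;
\item[\rm(b)] BPG with stepsize $1/8$ and kernel $h_0$ or $h_+$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the standard length argument of \cite{AMA}, and may assume $f(x^k)>0$ for all $k$. Each method satisfies, for some $c>0$,
\begin{equation}\label{eq:angle}
f(x^k)-f(x^{k+1})\ge c\,\|\nabla f(x^k)\|\,\|x^{k+1}-x^k\|.
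\end{equation}
For (a), this is the Armijo test. For (b), the decrease is at least a constant times $S_k$, by Lemmas \ref{lem:cond} and \ref{lem:poly}(a), and $H_k$ has a bounded condition number by \eqref{eq:radial}.

Lemma \ref{lem:reg}(c) gives $\|\nabla f(x^k)\|^2\ge\gamma f(x^k)$ with $\gamma=\min\{\frac23,1/f(x^0)\}$. Hence
$$\|x^{k+1}-x^k\|\le\frac2{c\sqrt\gamma}\Big(\sqrt{f(x^k)}-\sqrt{f(x^{k+1})}\Big),$$
so the iterates are bounded. On a bounded set, $\|x^{k+1}-x^k\|\ge c'\|\nabla f(x^k)\|$ for some $c'>0$. This follows from the backtracking rule and the local Lipschitz continuity of $\nabla f$ in (a), and from that of the kernel's gradient in (b). Then \eqref{eq:angle} gives $f(x^{k+1})\le(1-cc'\gamma)f(x^k)$.
\end{proof}

\noindent\textbf{SLO.} From any $x^0\in\cU$, the method in (a) finds an $\epsilon$-stationary point in $\cO(\log(1/\epsilon))$ iterations, with a constant depending on $x^0$.\vspace{0.1cm}

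\noindent\textbf{BPG with $h_0$ or $h_+$.} The same logarithmic bound holds.\vspace{0.1cm}

\noindent\textbf{BPG with the intermediate kernel $h$.} No iterate is $1$-stationary. Nevertheless \eqref{eq:step} gives $\sum_kD_h(x^{k+1},x^k)<\infty$. With a constant stepsize, a stopping test based on the Bregman residual is therefore eventually passed, at a point whose gradient grows without bound as the tolerance shrinks.\vspace{0.2cm}

Bounded sublevel sets rule out divergence, but they do not restore a complexity bound.

\begin{corollary}
Let $h$ be the kernel \eqref{eq:kernel}, take $\bar\lambda=1$, and fix $x^0\in\cU$. For every $K$ there is a coercive quartic $\tilde f$, satisfying Assumption \ref{as:basic} with $L=9$ and $\Delta=1$, such that BPG with stepsize $1/9$ has $\|\nabla\tilde f(x^k)\|>1$ for all $k\le K$.
\end{corollary}
\begin{proof}
Take $\tilde f=f+\tau h_0$ with $\tau>0$ small. The first $K$ iterates depend continuously on $\tau$, and at $\tau=0$ Theorem \ref{thm:main}(i) applies.
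\end{proof}

In contrast, the SLO bound \eqref{eq:slo} is uniform over this family.

\section{Conclusion}
The complexity bound of sequential local optimization carries over to BPG for every strongly convex polynomial kernel, and it is sharp for each of them. It does not carry over to semialgebraic or real analytic kernels, for which BPG can fail to find any approximate stationary point of a quartic in three variables. So the nonconvex theory of BPG needs some hypothesis beyond smooth adaptability and strong convexity, such as bounded iterates, kernel conditioning, or a polynomial kernel.

Our kernel is built for the purpose, and its set of failing initial points is open but thin. We do not know whether the failure can occur with a rational kernel, or with a polynomial objective and a semialgebraic kernel in two variables.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app}
\textbf{Proof of (a).} For a suitable constant $C_0$, we have $\ell_w(x)\le-w^3/2$ whenever $w\ge C_0(1+\|x\|)$. Also, $\theta$, $\theta'$ and $\theta''$ are $\cO(e^t)$ for $t\le0$. Hence the integral in \eqref{eq:kernel} and its first two derivatives converge locally uniformly, which justifies \eqref{eq:h1}. In particular $h_1$ is convex and $C^2$. Splitting \eqref{eq:h1} at $w=C_0(1+\|x\|)$ and using $\|n_w\|=\cO(w^2)$ gives $\|\nabla^2h_1(x)\|=\cO((1+\|x\|)^{55})$.

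Next, $\nabla^2h\succeq\nabla^2h_0\succeq(1+\|x\|^2)I$, while
\begin{align*}
\|\nabla^2f\|&\le\|\nabla p\|^2+\|\nabla q\|^2+2|p|+|q|\\
&\le(1+4x_1^2)+(1+x_1^2+x_2^2)+(1+x_2^2+2x_1^2)+\tfrac12(1+\|x\|^2)\le8(1+\|x\|^2).
\end{align*}
So $h$ is $1$-strongly convex, and $f$ is $8$-smad to both $h_0$ and $h$.\vspace{0.2cm}

\noindent\textbf{Proof of (b).} Let $\theta(t)=\log(1+e^t)$ and fix a real point. There are $W$ and a complex neighborhood of this point on which $w^{25}\ell_w$ has real part at most $-w^{28}/4$ for $w\ge W$, and imaginary part in $(-1,1)$ for $1\le w\le W$. On this neighborhood the integrand is holomorphic and the integral converges uniformly. Hence $h_1$ is real analytic.

For the second choice, $\theta$ is $C^{j+1}$ and vanishes on $(-\infty,-1]$. So the integral is locally over a bounded range, and $h_1\in C^{j+1}$. The function $w^{25}\ell_w(x)$ is a polynomial in $(w,x)$ with leading term $-w^{28}$. The real solutions of $w^{25}\ell_w(x)=\pm1$ are bounded in number and depend semialgebraically on $x$. Between consecutive solutions, the integrand is one of three fixed polynomials in $(w,x)$. Thus, on each set of a finite semialgebraic partition of $\RR^3$, $h_1$ is a polynomial in $x$ and these solutions. It is therefore semialgebraic.\vspace{0.2cm}

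\noindent\textbf{Proof of (c).} Let $g=\nabla f(x)$ and suppose $\|g\|\le1$. By \eqref{eq:grad},
$$q=g_3,\qquad p=g_2+x_1g_3,\qquad p\,(3x_1+g_3)=x_1g_2-g_1.$$
If $|x_1|\le1$, the second identity gives $|p|\le\sqrt2\|g\|$. If $|x_1|\ge1$, then $|3x_1+g_3|\ge2|x_1|$, and the third gives $|p|\le(|g_1|+|g_2|)/2\le\|g\|$. In both cases $2f=p^2+q^2\le3\|g\|^2$.\qed

\end{document}
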